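# Multivariate Matérn Covariances that Keep their Cross-Correlations for any Number of Components: A Characterization for Convex Parameter Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient validity conditions in use for the multivariate Matérn covariance ask that the smoothness matrix $\nu$, and some transform of the scale matrix $\alpha$, be conditionally negative semidefinite. This paper proves a converse. We consider families of models whose parameters lie in a compact interval, that are closed under deleting or repeating components, and that are convex in $(\alpha^\theta,\nu)$ for some $|\theta|\ge1$. Such a family admits collocated correlations bounded away from zero, uniformly in the number $p$ of components, if and only if every member has $\nu$ conditionally negative semidefinite and $\alpha^\theta$ in an explicit, strictly larger cone. Otherwise it has arbitrarily large members for which every valid model has a mean squared correlation of order at most $p^{-c}$, with $c>0$. For an arbitrary continuous parameterization of $\alpha$, the criterion becomes a holomorphic extension with positive real part to a convex set attached to the family. This second characterization holds up to the boundary of that set, provided it is bounded and has interior points. We also give explicit validity conditions on the interior of the larger cone.

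## 1. Introduction

### 1.1. Motivation and Context

Geochemical and geometallurgical surveys record tens or hundreds of coregionalized variables. The multivariate Matérn model of Gneiting et al. (2010) suits such data because each direct and cross-covariance has its own scale and smoothness. The price is a constraint on the collocated correlation coefficients. If the scale and smoothness parameters force these coefficients to be small, a joint model has little to add to separate ones. Bevilacqua et al. (2015) discuss this trade-off.

A modeler with many variables therefore needs a set of scale and smoothness parameters on which substantial correlations remain possible, however large $p$ is. For estimation it helps if the set is convex. For instance, Cuevas-Pacheco et al. (2026) fit 36 variables by projecting blocks of parameters onto convex sets. We ask which sets meet both requirements.

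### 1.2. Validity Conditions for Many Components: State of the Art

Gneiting et al. (2010) characterized the valid bivariate models. For general $p$, they and Du et al. (2012) gave sufficient conditions under a common scale, and Apanasovich et al. (2012) allowed the scales to differ. Emery et al. (2021) observed that these conditions can leave the components almost independent, and gave several broader ones.

All of these results have the same form. The matrix $\nu$ is conditionally negative semidefinite. So is a matrix built from the scales, such as $\alpha$, $\alpha^2$, $\alpha^{-2}$ or $\nu\alpha^{-2}$. Finally, a weighted version of the collocated covariance matrix is positive semidefinite. The first two hypotheses enter through Schoenberg's theorem, and neither is necessary for the validity of an individual model. To our knowledge, it was not known whether they reflect a real obstruction when $p$ is large, or which other transforms of $\alpha$ could be used.

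### 1.3. Our Contribution

Call a family of pairs $(\alpha,\nu)$ *scalable* if all its members admit valid models whose collocated correlations exceed one positive constant. Table 1 summarizes our results. Within the families considered, the customary hypothesis on $\nu$ is necessary. The hypothesis on $\alpha$ is not, and we find its exact replacement, which we call *accretivity*.

| Result | Setting | Conclusion |
|---|---|---|
| Theorem 1 | Family convex in $(\alpha^\theta,\nu)$, $\lvert\theta\rvert\ge1$ | Scalable if and only if $\nu$ is conditionally negative semidefinite and $\alpha^\theta$ is accretive for every member; otherwise correlations decay polynomially along a sequence of members |
| Theorem 2 | Family convex in coordinates $X$, with $\alpha=A(X)$ continuous and $\nu$ affine in $X$; numerical range bounded, with interior points | Up to the boundary of that range, scalable exactly when $\nu$ is conditionally negative semidefinite and $A$ extends holomorphically to the range with positive real part |
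| Theorem 3 | One model, with $\nu$ conditionally negative semidefinite and $\alpha$ or $\alpha^{-1}$ strictly accretive | Explicit sufficient validity conditions |

*Table 1. Main results. In the first two rows, the families are bounded and hereditary (Section 2.3).*

The necessity statements concern families. They exhibit members on which correlations must vanish, and they do not decide the validity of a given small model.

Some ingredients come from elsewhere. Accretive matrices are known in operator theory as generators of contractive semigroups of Schur multipliers (Knudby, 2014; Arhancet, 2015). Our numerical range is that of Banach algebra theory (Bonsall and Duncan, 1971). The complex product measures of Appendix B are analogous to the Riesz products of harmonic analysis, where functions operating on Fourier–Stieltjes transforms are known to be analytic (Helson et al., 1959). The additional difficulty here is that the function of the parameters is multiplied by an unknown correlation matrix. This matrix may depend arbitrarily on the model and could cancel singularities.

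Section 2 gives the background and Section 3 the results. Section 4 compares them with earlier conditions through three examples, and Section 5 concludes. Lemmas and proofs are in Appendices A to C.

## 2. Background

Products, quotients, powers and other functions of matrices are element-wise, and a scalar added to a matrix is added to each entry. Matrix-vector products have their usual meaning, and $\|\cdot\|$ denotes the Euclidean or spectral norm. We write PSD for positive semidefinite.

### 2.1. The Multivariate Matérn Model

A *structure* is a pair $(\alpha,\nu)$ of symmetric $p\times p$ matrices with positive entries. Together with a real symmetric matrix $\sigma$, it defines

$$K(h)=\sigma\,\frac{2^{1-\nu}}{\Gamma(\nu)}(\alpha\|h\|)^{\nu}\,\mathcal K_\nu(\alpha\|h\|),\qquad h\in\mathbb R^d, \tag{1}$$

where $\mathcal K_\nu$ is the modified Bessel function of the second kind. Put $s=\nu+d/2$ and

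$$f_t=\frac{\Gamma(s)\,\alpha^{2\nu}}{\pi^{d/2}\Gamma(\nu)}(\alpha^2+t)^{-s}=\frac{\Gamma(s)\,\alpha^{-d}}{\pi^{d/2}\Gamma(\nu)}(1+t\alpha^{-2})^{-s}. \tag{2}$$

The spectral density of (1) at a frequency of squared norm $t$ is $\sigma f_t$. Hence (1) is valid in $\mathbb R^d$ if and only if $\sigma f_t$ is PSD for all $t\ge0$ (Gneiting et al., 2010). A matrix $\rho$ with unit diagonal is *admissible* for the structure if $\sigma=\rho$ gives a valid model.

### 2.2. Conditionally Negative Semidefinite and Accretive Matrices

A real symmetric matrix $B$ is conditionally negative semidefinite (CND) if $\lambda^\top B\lambda\le0$ whenever $\sum_i\lambda_i=0$. Equivalently, $e^{-uB}$ is PSD for all $u\ge0$, or again $[B_{i1}+B_{1j}-B_{ij}-B_{11}]$ is PSD (Berg et al., 1984). A CND matrix satisfies $2B_{ij}\ge B_{ii}+B_{jj}$. If its entries are positive, every completely monotonic function of it is PSD.

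A real symmetric matrix $x$ is **accretive** if there is a symmetric matrix $\eta$ such that

$$x-\eta\ \text{ is PSD},\qquad x+\eta\ \text{ is CND},\qquad \eta_{ii}\ge0\ \text{ for all } i. \tag{3}$$

It is *strictly accretive* if all the $\eta_{ii}$ can be taken positive. Checking (3) is a semidefinite feasibility problem. The choice $\eta=x$ shows that CND matrices with nonnegative entries are accretive.

We write $B=(x+\eta)/2$ and $Q=(x-\eta)/2$. Then $x=B+Q$ is a CND matrix plus a covariance matrix, subject to $Q_{ii}\le x_{ii}/2$. The matrix $\eta=B-Q$ is CND, so its entries are at least $\min_i\eta_{ii}$.

### 2.3. Scalable Families and Factorial Extensions

A *family* is a nonempty set of structures of arbitrary sizes. We say that it is:

- *bounded* if all entries lie in one compact subinterval of $(0,\infty)$;
- *hereditary* if it is closed under replacing $(\alpha,\nu)$ by $([\alpha_{g(i)g(j)}],[\nu_{g(i)g(j)}])$ for any map $g$ between index sets, that is, under deleting, relabeling and repeating components;
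- *convex* in given coordinates if its members of each size form a convex set in those coordinates;
- **scalable** in $\mathbb R^d$ if there is $\kappa>0$ such that every member has an admissible $\rho$ with all entries at least $\kappa$.

If $\rho$ is admissible, so is $\rho R$ for every correlation matrix $R$, by Schur's product theorem. A scalable family thus accommodates every correlation pattern, with each coefficient multiplied by a factor between $\kappa$ and $1$.

Let $X$ be a symmetric $m\times m$ array of scalars or vectors. Its $n$-th *factorial extension* has size $p=m^n$, is indexed by words $i=(i_1,\dots,i_n)$, and has entries

$$X^{(n)}_{ij}=\frac1n\sum_{l=1}^n X_{i_lj_l}. \tag{4}$$

It describes components classified by $n$ factors whose effects are averaged. A hereditary convex family that contains $X$ contains every $X^{(n)}$.

### 2.4. The Numerical Range of a Family

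Let $w,w'\in\mathbb R^m$ be probability vectors with positive entries, and put $\xi=\sqrt w$ and $\xi'=\sqrt{w'}$. Let $\mathcal B$ be the set of complex $m\times m$ matrices $U$ with $U\xi'=0$, $\xi^\top U=0$ and $\|U\|<1$. For $U\in\mathcal B$, define

$$\mu_U(i,j)=w_iw'_j+\xi_i\xi'_jU_{ij},\qquad z(U)=\sum_{i,j}\mu_U(i,j)X_{ij}. \tag{5}$$

The complex weights $\mu_U(i,j)$ add up to one. If $X$ has entries in $\mathbb R^q$, we call $z(\mathcal B)\subset\mathbb C^q$ a *slice*, with *center* $z(0)$. For $q=1$, a slice is a point or an open disc centered on the real axis. The **numerical range** $\Omega$ of a family of arrays is the union of the slices over all its members and all $w,w'$.

## 3. Necessary and Sufficient Conditions for Scalability

**Theorem 1 (power parameterizations).** *Let $d\ge1$ and $|\theta|\ge1$. A bounded hereditary family that is convex in $(\alpha^\theta,\nu)$ is scalable in $\mathbb R^d$ if and only if every member satisfies:*

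1. *$\nu$ is CND;*
2. *$\alpha^\theta$ is accretive.*

*If these conditions hold, $\kappa$ depends only on $d$ and on the interval containing the entries. If some member violates one of them, there are $C,c>0$ and members of arbitrarily large size $p$ for which every admissible $\rho$ satisfies*

$$\frac1{p^2}\sum_{i,j=1}^p\rho_{ij}^2\le Cp^{-c}. \tag{6}$$

Conditions 1 and 2 are themselves convex and hereditary. For a given interval and a given $\theta$, they therefore describe the unique largest scalable family of this kind. They do not involve $d$.

The next theorem allows any continuous parameterization of the scales. Let $\mathcal X$ be a hereditary convex family of symmetric arrays with entries in a bounded subset of $\mathbb R^q$, and let $\Omega$ be its numerical range. Let $E$ be the closure of the set of all entries. It is compact and convex, and it lies in $\overline\Omega$. Let $A:E\to(0,\infty)$ be continuous, and let $N$ be affine and positive on $E$.

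**Theorem 2 (general parameterizations).** *Let $d\ge1$, and consider the structures $\alpha=A(X)$, $\nu=N(X)$ with $X\in\mathcal X$.*

*(A) They form a scalable family in $\mathbb R^d$ if:*

1. *$N(X)$ is CND for every $X\in\mathcal X$;*
2. *$\Omega$ is bounded, and $A$ extends to a holomorphic function with positive real part on a neighborhood of $\overline\Omega$.*

*(B) Conversely, suppose that one of the following holds:*

1. *$N(X)$ is not CND for some $X\in\mathcal X$;*
2. *$\Omega$ has interior points in $\mathbb C^q$, and no holomorphic function with positive real part on the interior of $\Omega$ agrees with $A$ on the interior of $E$ in $\mathbb R^q$.*

*Then there are $C,c>0$ and members of arbitrarily large size $p$ for which every admissible $\rho$ satisfies $\min_{i,j}|\rho_{ij}|\le Cp^{-c}$.*

Under strict accretivity, valid collocated covariances can be written down explicitly.

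**Theorem 3 (explicit validity conditions).** *Let $d\ge1$, $\beta>0$ and $s_0\ge1$. Take either $x=\alpha$ and $g=(\alpha/\beta)^{2\nu}$, or $x=\alpha^{-1}$ and $g=\alpha^{-d}$. Model (1) is valid in $\mathbb R^d$ if there are symmetric matrices $\eta$ and $M$ such that:*

1. *$\nu$ is CND;*
2. *$\eta$ has a positive diagonal, $x-\eta$ is PSD and $x+\eta$ is CND;*
3. *both matrices $M\pm(s-s_0)(x-\beta)$ are PSD;*
4. *with $\Lambda=(\ln\eta-\ln\beta)/(\eta-\beta)$, extended by continuity, the following matrix is PSD:*

$$\sigma\,g\,\frac{\Gamma(s)}{\Gamma(\nu)}\,\frac{\eta^{2s_0}}{(x+\eta)^{s_0}}\,e^{-2M\Lambda}.$$

For a common smoothness $\nu$ with $\nu+d/2\ge1$, one may take $s_0=\nu+d/2$ and $M=0$. With $x=\alpha$, Condition 4 then says that

$$\sigma\,\alpha^{2\nu}\,\eta^{2\nu+d}\,(\alpha+\eta)^{-\nu-d/2}\quad\text{is PSD}. \tag{7}$$

## 4. Comparison with the Conditions in Emery et al. (2021)

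### 4.1. General Statements

If $x$ is CND with entries in $[a,b]$, its slices lie in a bounded part, depending only on $a$ and $b$, of the half-plane $\operatorname{Re}z\ge a$ (Remark 1 in Appendix B). Now let $A$ be holomorphic with positive real part on a product of right half-planes, and real at real points. By Theorem 2(A), applying $A$ to CND matrices with entries in a compact subinterval of $(0,\infty)$ gives scalable scale matrices, for any bounded CND smoothness. Table 2 shows that the earlier hypotheses on the scales are all of this type.

| Conditions | Matrices that they force to be CND, besides $\nu$ | $\alpha$ |
|---|---|---|
| Gneiting et al. (2010), parsimonious model; Du et al. (2012) | none | constant |
| Apanasovich et al. (2012); Emery et al. (2021), Theorem 3B | $x=\alpha^2$ | $\sqrt x$ |
| Emery et al. (2021), Theorem 1 | $x=\alpha$ | $x$ |
| Emery et al. (2021), Theorem 2A | $x=\alpha^{-2}$ | $1/\sqrt x$ |
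| Emery et al. (2021), Theorem 2B | $\psi$ and $x=\alpha^2\psi$ | $\sqrt{x/\psi}$ |
| Emery et al. (2021), Theorem 3A | $x=\nu\alpha^{-2}$ | $\sqrt{\nu/x}$ |

*Table 2. Earlier conditions as functions with positive real part.*

### 4.2. First Example

Take a common smoothness, and index the components by words of length $n$ over $m$ letters. Let $h_{ij}$ be the fraction of positions at which $i$ and $j$ differ, and put

$$\alpha_{ij}=\alpha_1-(\alpha_1-\alpha_0)h_{ij},\qquad 0<\alpha_0<\alpha_1.$$

This is a factorial extension in which the cross-covariances have longer ranges than the direct ones. Neither $\alpha$ nor $\alpha^2$ is CND. For $n\ge2$, neither is $\alpha^{-2}$: it is strictly convex in $h$, so alternating weights on the four words of a square give a positive quadratic form.

Let $\bar\alpha=\alpha_0+(\alpha_1-\alpha_0)/m$. The matrix $\eta=2\bar\alpha-\alpha$ satisfies (3) exactly when

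$$\frac{\alpha_0}{\alpha_1}\ge\frac{m-2}{2m-2}.$$

In this case the models are scalable. In the opposite case, Lemma 1 with uniform weights shows that $\alpha$ is not accretive, and the proof of Theorem 1 gives (6) for these very models. This happens although every pair of components, taken alone, admits a correlation bounded away from zero. For three-level factors, the threshold is a cross-range four times the direct range.

For a numerical value, take $d=2$, $\nu=1/2$, $m=3$ and $\alpha_0=0.8\,\alpha_1$. By (7), the matrix

$$\rho=\frac{\alpha_1}{\alpha}\left(\frac{2\bar\alpha-\alpha_1}{2\bar\alpha-\alpha}\right)^3$$

is admissible. Its entries are at least $1.25\,(11/14)^3>0.6$ for every $n$.

### 4.3. Second Example

Take a common scale and three components with $\nu_{ii}=\nu_0$, $\nu_{12}=\nu_{23}=\nu_0+\delta$ and $\nu_{13}=\nu_0+\lambda\delta$, where $\nu_0,\delta,\lambda>0$. The bivariate theory permits nonzero correlations for every $\lambda$. However, $\nu$ is CND exactly when $\lambda\le4$. Its factorial extensions are scalable for $\lambda\le4$ and satisfy (6) for $\lambda>4$, however small $\delta$ is.

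### 4.4. Third Example

Fix a common smoothness, and let $\mathcal X$ consist of all CND matrices with entries in $[a,b]$, where $a<b$. Every slice has its center in $[a,b]$ and lies in $\operatorname{Re}z\ge a$. The $m\times m$ matrix with $a$ on the diagonal and $b$ elsewhere has, for uniform weights, a slice with center $b-(b-a)/m$ whose boundary passes through $a$. Hence the interior of $\Omega$ is the disc $|z-b|<b-a$. Theorem 2 gives two thresholds.

- Let $\alpha^\theta\in\mathcal X$, with $0<|\theta|<1$ and $a>0$. The family is scalable if $1-a/b<\sin(|\theta|\pi/2)$, and it is not under the reverse strict inequality. So the exponent $\theta=1$ in Theorem 1 of Emery et al. (2021) is the smallest positive one that works on every interval.
- Let $\ln\alpha\in\mathcal X$. The family is scalable if the ratio of the largest to the smallest permitted scale is below $e^{\pi/2}\approx4.81$, and it is not if the ratio is above this value.

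## 5. Conclusions

For bounded hereditary families that are convex in $(\alpha^\theta,\nu)$ with $|\theta|\ge1$, we have determined when cross-correlations survive an unlimited number of components. The smoothness matrix must be CND and $\alpha^\theta$ must be accretive. For other families of this kind, near-independence occurs for some large members, and no sharper validity criterion can remove it.

We have not determined the best constants $\kappa$ and $c$, nor the boundary and degenerate cases left by Theorem 2. The necessity results also do not cover families that are convex only in a nonlinear function of $\nu$.

## Appendix A. Technical Lemmas

**Two norms.** The Schur norm of a complex matrix is $\|M\|_S=\max\{\|MY\|:\|Y\|\le1\}$, where the product is element-wise. We use the following standard facts (Paulsen, 2002, Chapter 8). The norm is submultiplicative and bounds every entry. For a PSD matrix it equals the largest diagonal entry. Moreover, $\|M\|_S\le1$ if and only if $M_{ij}=\langle u_i,v_j\rangle$ for vectors in the unit ball of a Hilbert space. In particular, $\|X^{(n)}\|_S\le\|X\|_S$.

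Say that $P$ *dominates* a real symmetric matrix $L$ if $P+L$ and $P-L$ are PSD. For a bounded collection $L=(L_\tau)$ of such matrices, let $\|L\|_D$ be the least value of $\max_iP_{ii}$ among the matrices $P$ that dominate every $L_\tau$. This norm has three properties.

- **(D1)** If $P$ and $P'$ dominate $L$ and $L'$, then $PP'$ dominates $LL'$. Indeed, $2(PP'\pm LL')=(P+L)(P'\pm L')+(P-L)(P'\mp L')$. So $\|\cdot\|_D$ is submultiplicative. By compactness, bounds on it pass to entrywise limits.
- **(D2)** For a single matrix, $\|L\|_D\le\|L\|_S$. Indeed, if $L_{ij}=\langle u_i,v_j\rangle$ and $P_{ij}=\frac12\operatorname{Re}(\langle u_i,u_j\rangle+\langle v_i,v_j\rangle)$, then $2(P\pm L)$ is the real part of the Gram matrix of the vectors $u_i\pm v_i$.
- **(D3)** Let $M_u$ be complex symmetric and continuous in $u$, and let $|\phi_\tau(u)|\le1$. The collection $\operatorname{Re}\int\phi_\tau(u)M_u\,d\lambda(u)$ has norm at most $2\int\|M_u\|_S\,d|\lambda|(u)$. To see this, dominate $\operatorname{Re}M_u$ and $\operatorname{Im}M_u$ by (D2) and integrate.

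For a real symmetric matrix $x$ and a positive probability vector $w$, put $\xi=\sqrt w$ and $\bar x(w)=w^\top xw$. Let $\tilde x$ be the compression of $[\xi_i\xi_jx_{ij}]$ to $\xi^\perp$, extended by zero on $\xi$. Let $r(w)$ be the sum of the absolute values of its eigenvalues.

**Lemma 1.** *If $x$ is accretive, then $r(w)\le\bar x(w)$ for every $w$. If it is not, then $r(w)>\bar x(w)$ for some $w$ with positive rational entries.*

*Proof.* For any symmetric $x$ we have $\operatorname{tr}\tilde x=\sum_iw_ix_{ii}-\bar x(w)$. If $x=B+Q$ is accretive, then $-\tilde B$ and $\tilde Q$ are PSD, so

$$r(w)\le\operatorname{tr}\tilde Q-\operatorname{tr}\tilde B=\bar x(w)-2w^\top Qw-\sum_iw_i\eta_{ii}\le\bar x(w).$$

For the converse, let $\mathcal Q$ be the set of PSD matrices $Q$ such that $x-Q$ is CND. Consider the vectors that are coordinatewise at least $(2Q_{ii}-x_{ii})_i$ for some $Q\in\mathcal Q$. They form a convex set, which is closed because a PSD matrix is bounded by its diagonal. If $x$ is not accretive, this set does not contain $0$. Separation gives a probability vector $w$ and $\varepsilon>0$ with

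$$\sum_iw_i(2Q_{ii}-x_{ii})\ge\varepsilon\qquad\text{for all }Q\in\mathcal Q.$$

Since $2Q_{ii}-x_{ii}\ge-x_{ii}$, we may perturb $w$ to be positive and rational, at the cost of halving $\varepsilon$. Let $\tilde x_+$ be the spectral positive part of $\tilde x$. The matrix $Q_{ij}=(\tilde x_+)_{ij}/(\xi_i\xi_j)$ belongs to $\mathcal Q$. For this matrix the sum equals $2\operatorname{tr}\tilde x_+-\operatorname{tr}\tilde x-\bar x(w)=r(w)-\bar x(w)$. ∎

**Lemma 2.** *If $x$ is accretive with positive entries, so is $x^\gamma$ for $0<\gamma<1$.*

*Proof.* For $y\ge0$ we have $y^\gamma=c_\gamma\int_0^\infty(1-e^{-uy})u^{-1-\gamma}du$, with $c_\gamma>0$. Hence

$$x^\gamma-\eta^\gamma=2c_\gamma\int_0^\infty e^{-uB}\sinh(uQ)\frac{du}{u^{1+\gamma}},\qquad x^\gamma+\eta^\gamma=2c_\gamma\int_0^\infty\big(1-e^{-uB}\cosh(uQ)\big)\frac{du}{u^{1+\gamma}}.$$

The first matrix is PSD and the second is CND. ∎

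**Lemma 3.** *Let $x=B+Q$ be accretive with entries in $[a_0,a_1]\subset(0,\infty)$. Then the entries of $B$ lie in $[a_0/2,3a_1/2]$, $\|x\|_S\le6a_1$, and $\|e^{-ux}\|_S\le1$ for $u\ge0$. For every integer $k\ge0$,*

$$\|x^ke^{-ux}\|_S\le k!\,e^{3a_1/2}\,u^{-k/2},\qquad u\ge1.$$

*Proof.* The bounds on $B$ follow from $B_{ii}\ge x_{ii}/2$ and $|Q_{ij}|\le a_1/2$. Put $y_i=B_{i1}-B_{11}/2$. Then $B_{ij}=y_i+y_j-H_{ij}$ with $H$ PSD. Gram representations of $H$ and $Q$ give real vectors with

$$x_{ij}=y_i+y_j-\langle u_i,v_j\rangle,\qquad \|u_i\|^2=\|v_i\|^2=H_{ii}+Q_{ii}=2y_i-\eta_{ii}\le2y_i\le3a_1.$$

Expanding $e^{\zeta\langle u_i,v_j\rangle}$ in tensor powers, we obtain for $\operatorname{Re}\zeta\ge0$

$$\|e^{-\zeta x}\|_S\le\max_i e^{|\zeta|\,\|u_i\|^2-2y_i\operatorname{Re}\zeta}\le e^{3a_1(|\zeta|-\operatorname{Re}\zeta)}.$$

On the circle $|\zeta-u|=\sqrt u$, with $u\ge1$, we have $\operatorname{Re}\zeta\ge0$ and $|\zeta|-\operatorname{Re}\zeta\le1/2$. Cauchy's estimate for the $k$-th derivative gives the last assertion. ∎

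We shall use the identity

$$\ln\frac{x^2+\tau}{\beta^2+\tau}=2\int_0^\infty\big(e^{-u\beta}-e^{-ux}\big)\cos(u\sqrt\tau)\frac{du}u,\qquad x,\beta>0,\ \tau\ge0. \tag{8}$$

**Lemma 4.** *Let $x$ be accretive and $s$ be CND, both with entries in $[a_0,a_1]\subset(0,\infty)$. There is a symmetric matrix $W$ such that*

$$W\left(\frac{x^2+\tau}{1+\tau}\right)^{-s}\quad\text{is PSD for all }\tau\ge0.$$

*Its entries lie between two positive constants that depend only on $a_0$ and $a_1$.*

*Proof.* Constants in this proof depend only on $a_0$, $a_1$ and an integer $k$, which is itself chosen in terms of $a_0$ and $a_1$. For $R\ge2$, define the collection

$$L^R_\tau=-2s\int_0^R\big(e^{-u}-e^{-ux}\big)\cos(u\sqrt\tau)\frac{du}u.$$

By (8), we need $We^{L_\tau}$ to be PSD, where $L=\lim_{R\to\infty}L^R$.

Lemma 3 applies to both $x$ and $s$, and it gives $\|e^{-u}-e^{-ux}\|_S\le\min(2,Cu)$. By (D1)–(D3), there is $C_0$ with

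$$\|L^R\|_D\le C_0\ln R,\qquad \|L^{2R}-L^R\|_D\le C_0.$$

Fix an integer $k>4C_0$, and put $Z=x/B=1+Q/B$. The matrices $Z-1$ and $1/B$ are PSD, and $\|1/B\|_S\le2/a_0$. The last estimate of Lemma 3 gives $\|Z^k(L^{2R}-L^R)\|_D\le CR^{-k/2}$. Expanding the exponential of $L^{2R}-L^R$ yields

$$\|Z^k(e^{L^{2R}}-e^{L^R})\|_D\le CR^{C_0-k/2}.$$

Summing over $R,2R,4R,\dots$ gives a bound of the same form for $Z^k(e^L-e^{L^R})$.

Let $P$ dominate $L^R$, with $P_{ii}\le C_0\ln R$. The collection $F=e^PZ^k(e^L-e^{L^R})$ satisfies $\|F\|_D\le CR^{2C_0-k/2}$. Fix $R$ so that this bound is at most $1/2$, and let $V$ dominate $F$, with $V_{ii}\le1/2$. Then

$$e^PZ^ke^{L_\tau}=(1-V)+\big[Z^ke^{P+L^R_\tau}-1\big]+\big[V+F_\tau\big],$$

and both brackets are PSD. Multiply by the PSD matrix $1/(1-V)=\sum_{j\ge0}V^j$. This shows that $W=e^PZ^k/(1-V)$ has the required property. The entries of each of its factors lie between positive constants. ∎

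## Appendix B. Analytic Continuation along Factorial Extensions

Let $E\subset\mathbb R^q$ be compact and convex, let $A:E\to(0,\infty)$ be continuous, and let $N$ be affine and positive on $E$. Fix a symmetric $m\times m$ array $X$ with entries in $E$, and fix $w,w'$ as in Section 2.4. For a matrix $M$ indexed by words of length $n$, put

$$\langle M\rangle_U=\sum_{i,j}M_{ij}\prod_{l=1}^n\mu_U(i_l,j_l).$$

This is a polynomial in $U$. Also put

$$\Delta_{ij}=N(X_{ij})-\tfrac12\big(N(X_{ii})+N(X_{jj})\big),\qquad \Delta(U)=\sum_{i,j}\mu_U(i,j)\Delta_{ij}.$$

Let $\mathcal B_0$ be a small ball of real matrices in $\mathcal B$, centered at $0$, on which $\mu_U\ge0$.

**Proposition 1.** *Let $\gamma_n$ be the maximum of $\langle\rho^2\rangle_0$ over the matrices $\rho$ admissible for $(A(X^{(n)}),N(X^{(n)}))$. If $\limsup_n\gamma_n^{1/n}=1$, then:*

*(a) the function $U\mapsto A(z(U))$ extends from $\mathcal B_0$ to a holomorphic function on $\mathcal B$ with positive real part;*

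*(b) $\operatorname{Re}\Delta(U)\ge0$ for all $U\in\mathcal B$.*

The proof uses four facts.

**(F1) Norm bound.** The matrix $T_U=\xi\xi'^\top+U$ has the simple largest singular value $1$, with singular vectors $\xi$ and $\xi'$. Since $\mu_U(i,j)=\xi_i\xi_j'(T_U)_{ij}$, for any $m\times m$ matrix $Y$ we have

$$|\langle M\,Y^{\otimes n}\rangle_U|\le\|M\|_S\,\|T_UY\|^n.$$

In particular, $|\langle M\rangle_U|\le\|M\|_S$.

**(F2) Concentration.** For $U\in\mathcal B_0$, $\langle\cdot\rangle_U$ is an expectation, under which $X^{(n)}_{ij}$ is an average of $n$ independent bounded variables with mean $z(U)$. Let $\phi$ be continuous on $E$ and let $\varepsilon>0$. By the inequality of Hoeffding (1963), the event $|\phi(X^{(n)}_{ij})-\phi(z(U))|>\varepsilon$ has probability at most $2qe^{-c_\varepsilon n}$, where $c_\varepsilon>0$ does not depend on $U$.

**(F3) Two-constants theorem** (Klimek, 1991, Section 4.5). Let $\mathcal B'\subset\mathcal B$ be a concentric open ball and let $\mathcal K\subset\mathcal B'$ be compact. Let $\mathcal J\subset\mathcal B'$ be nonempty, and either open or relatively open among the real points. There is $\omega\in(0,1]$ such that every bounded holomorphic function $h$ on $\mathcal B'$ satisfies

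$$\sup_{\mathcal K}|h|\le\big(\sup_{\mathcal J}|h|\big)^\omega\big(\sup_{\mathcal B'}|h|\big)^{1-\omega}.$$

**(F4) Compactness** (Hörmander, 1983, Theorem 4.1.9). Let $v_n$ be plurisubharmonic on $\mathcal B$, locally uniformly bounded above, and bounded below at one point. A subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $u$. Along it, $\limsup\sup_{\mathcal K}(v_n-\phi)\le\sup_{\mathcal K}(u-\phi)$ for every compact $\mathcal K$ and continuous $\phi$.

**Remark 1.** If $x$ is CND with entries in $[a,b]$, then $\|e^{-ux}\|_S\le e^{-ua}$. Apply (F1) with $n=1$ and differentiate at $u=0$ to get $\operatorname{Re}z(U)\ge a$. Lemma 3, applied to $x-a+1$, bounds $|z(U)|$ in terms of $a$ and $b$.

*Proof of Proposition 1.* Restrict $n$ to a subsequence on which $\ln(1/\gamma_n)=o(n)$, and let $\rho$ attain $\gamma_n$. Put $k=\lceil\sqrt{n(1+\ln(1/\gamma_n))}\,\rceil$. Then

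$$k\to\infty,\qquad k=o(n),\qquad \gamma_n=e^{-o(k)}. \tag{9}$$

The matrices $\alpha$, $s$ and $f_t$ now refer to the $n$-th extension. Fix $\tau>0$ and put $b=1/(\alpha^2+\tau)$. Define $s(U)=N(z(U))+d/2$ on $\mathcal B$, and $b(U)=1/(A(z(U))^2+\tau)$ on $\mathcal B_0$. The constants $C$ and $\omega$ may depend on $\tau$ and on a compact subset of $\mathcal B$. They never depend on $n$, on $\varepsilon$ or on summation indices.

**Step 1: moment bounds.** Since $N$ is affine, $\|s\|_S$ is bounded in $n$. Fix an integer $J\ge4\sup_n\|s\|_S$, and set

$$G=(2s)_J\,(\rho f_\tau)^2,$$

where $(y)_J=y(y+1)\cdots(y+J-1)$. Entrywise, $C^{-1}\rho^2\le G\le C\rho^2$. We claim that, on compact subsets of $\mathcal B$,

$$|\langle G\,b^ls^j\rangle_U|\le C^{l+j+1},\qquad l,j\ge0. \tag{10}$$

For $-1\le v\le1$, the matrix

$$\Phi(v)=(\rho f_{\tau(1+v/2)})^2=(\rho f_\tau)^2\,(1+\tau vb/2)^{-2s}$$

is PSD with bounded diagonal, so $\|\Phi(v)\|_S\le C$. Its entries are holomorphic and uniformly bounded for $|v|\le2$, because $\tau b$ stays below a constant smaller than $1$. Expand $\Phi(v)=\sum_r\Phi_r\,\mathrm{Ch}_r(v)$ in Chebyshev polynomials. The integral formula for the coefficients gives $\|\Phi_r\|_S\le C$. Analyticity bounds the entries of $\Phi_r$ by $C2^{-r}$ (Trefethen, 2013, Theorem 8.1).

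Put $Y_l=l!\,(2s)_J/(2s)_l$. For $i\ge J$, a Neumann series gives $\|1/(2s+i)\|_S\le2/i$, so $\|Y_l\|_S\le C^{l+1}$. Thus $|\langle Y_ls^j\Phi_r\rangle_U|$ is at most $C^{l+j+1}$ on $\mathcal B$, and at most $C^{l+j+1}2^{-r}$ on $\mathcal B_0$. By (F3), it is at most $C^{l+j+1}2^{-\omega r}$ on a given compact set.

Now $Gb^l$ is the coefficient of $v^l$ in $(-2/\tau)^lY_l\Phi(v)$. Since $|\mathrm{Ch}_r(v)|\le e^{r|v|}$, the coefficient of $v^l$ in $\mathrm{Ch}_r$ has modulus at most $e^{\omega r/2}(2/\omega)^l$. The sum over $r$ converges because $e^{1/2}<2$. This proves (10).

**Step 2: two exponential averages.** Put $F_\pm(U)=\langle Ge^{\pm kb}\rangle_U$ and $v_\pm=k^{-1}\ln|F_\pm|$. By (10), the functions $v_\pm$ are locally uniformly bounded above. By (F2) and (9),

$$v_\pm(U)\le\pm b(U)+o(1)\ \text{ uniformly on }\mathcal B_0,\qquad v_\pm(0)\to\pm b(0). \tag{11}$$

The lower bound at $0$ follows from $F_\pm(0)\ge e^{k(\pm b(0)-\varepsilon)}(C^{-1}\gamma_n-Ce^{-c_\varepsilon n})$.

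Next write $F_+F_-=\sum_lk^lD_l/l!$, where

$$D_l(U)=\sum_{j=0}^l\binom lj(-1)^{l-j}\langle Gb^j\rangle_U\langle Gb^{l-j}\rangle_U.$$

By (10), $|D_l|\le C^{l+1}$ on compact sets. On $\mathcal B_0$, $D_l$ is the expectation of $GG'(b-b')^l$, where primes denote an independent copy. There (F2) gives $|D_l|\le C^{l+1}(\varepsilon^l+e^{-c_\varepsilon n})$. By (F3), on compact sets,

$$|D_l|\le C^{l+1}\big(\varepsilon^{\omega l}+e^{-\omega c_\varepsilon n}\big),\qquad\text{so}\qquad |F_+F_-|\le C\big(e^{C\varepsilon^\omega k}+e^{Ck-\omega c_\varepsilon n}\big).$$

Since $\varepsilon$ is arbitrary and $k=o(n)$,

$$v_++v_-\le o(1)\quad\text{locally uniformly on }\mathcal B. \tag{12}$$

**Step 3: continuation of $b$.** By (F4), along a further subsequence, $v_\pm$ converge to plurisubharmonic functions $u_\pm$. By (12), $u_++u_-\le0$. By (11) and (F4), $u_\pm(0)\ge\pm b(0)$. The maximum principle gives $u_++u_-\equiv0$, and therefore $u_\pm(0)=\pm b(0)$. Hence $u_+$ is pluriharmonic, and $u_+=\operatorname{Re}h$ for a holomorphic function $h$ on the convex set $\mathcal B$.

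We claim that $u_+=b$ on $\mathcal B_0$. Otherwise, for one choice of sign, $u_\pm>\pm b+2\varepsilon$ on some real ball in $\mathcal B_0$, with $\varepsilon>0$. Consider $F_\pm e^{\mp kh}$. By (11), its modulus is eventually at most $e^{-\varepsilon k}$ on that ball. By (F4), it is at most $e^{o(k)}$ on compact sets. Then (F3) makes it exponentially small in $k$ at the origin, which contradicts $v_\pm(0)\to u_\pm(0)$.

So $\frac12\big(h(U)+\overline{h(\bar U)}\big)$ is a holomorphic extension of $b(U)$ to $\mathcal B$.

**Step 4: proof of (a).** Denote this extension by $b_\tau$. It exists for every $\tau>0$. The identity $b_\tau\,(1+(\tau-1)b_1)=b_1$ holds on $\mathcal B_0$, hence on $\mathcal B$. It shows that $1+(\tau-1)b_1$ has no zero. Therefore $b_1$ omits $(-\infty,0)\cup(1,\infty)$. It also omits $0$ and $1$, since it is either an open map or a constant in $(0,1)$. Thus $1/b_1-1$ omits $(-\infty,0]$, and its principal square root is the required extension.

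**Step 5: a bound at high frequency.** Now take $\tau=1$, and write $b(U)=b_1(U)$. Let $t=e^k-1$, and define

$$\chi(y,y')=\big(e^{-k}+(1-2e^{-k})y\big)^{-2y'},\qquad H=G\,\chi(b,s)=(2s)_J\,(\rho f_t)^2e^{2ks}.$$

The matrix with entries $(\rho f_t)^2_{ij}\,e^{k(s_{ii}+s_{jj})}$ is PSD with bounded diagonal, and the entries of $\chi(b,s)$ are at least $1$. Therefore

$$\|He^{-2k\Delta^{(n)}}\|_S\le C,\qquad \|H\|_S\le Ce^{Ck},\qquad \langle H\rangle_0\ge C^{-1}\gamma_n. \tag{13}$$

We claim that $\langle H\rangle_U$ is bounded on each compact subset of $\mathcal B$, uniformly for large $n$.

On a closed concentric ball inside $\mathcal B$, $b(U)$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$. For large $k$, $\chi$ is therefore holomorphic and uniformly bounded on bidiscs of a fixed radius about the points $(b(U),s(U))$. Let $\chi_U$ be its Taylor polynomial of total degree $k-1$ at that point. The coefficient of order $(l,j)$ is holomorphic in $U$ and bounded by $C^{l+j+1}$. As in Step 2, (10), (F2) and (F3) give, on compact sets,

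$$\big|\langle G\,(b-b(U))^l(s-s(U))^j\rangle_U\big|\le C^{l+j+1}\big(\varepsilon^{\omega(l+j)}+e^{-\omega c_\varepsilon n}\big).$$

Choose $\varepsilon$ small and sum over $l+j<k$, using $k=o(n)$. This shows that $\langle G\chi_U(b,s)\rangle_U$ is bounded.

The remainder $\langle H\rangle_U-\langle G\chi_U(b,s)\rangle_U$ is holomorphic in $U$, and its modulus is at most $Ce^{Ck}$ by (13). On $\mathcal B_0$, Taylor's estimate and (F2) bound it by $C(C\varepsilon)^k+C^ke^{-c_\varepsilon n}$. For small $\varepsilon$, (F3) shows that it tends to zero on the given compact set. The claim follows.

**Step 6: proof of (b).** Suppose that $\operatorname{Re}\Delta(U_0)<0$ for some $U_0\in\mathcal B$. Put $\delta=2k/n$, so that $\delta\to0$ and $e^{2k\Delta^{(n)}}=(e^{\delta\Delta})^{\otimes n}$. First-order perturbation of the simple largest singular value of $T_U$ gives, uniformly near $U_0$,

$$\|T_Ue^{\delta\Delta}\|=1+\delta\operatorname{Re}\Delta(U)+O(\delta^2).$$

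By (F1) and the first bound in (13), $|\langle H\rangle_U|\le Ce^{-ck}$ on a neighborhood of $U_0$, for some $c>0$. Step 5 and (F3) then give $\langle H\rangle_0\le Ce^{-\omega ck}$. This contradicts (9) and (13). ∎

## Appendix C. Proofs

### Proof of Theorem 1

*Sufficiency.* Put $x=\alpha$ if $\theta>0$, and $x=\alpha^{-1}$ if $\theta<0$. By Lemma 2, $x$ is accretive. Let $W$ be given by Lemma 4. Put $g=\alpha^{2\nu}$ and $\tau=t$ in the first case, and $g=\alpha^{-d}$ and $\tau=1/t$ in the second. With $\sigma=W\,\Gamma(\nu)/(g\,\Gamma(s))$, formula (2) gives

$$\pi^{d/2}\sigma f_t=(1+t)^{-s}\;W\left(\frac{x^2+\tau}{1+\tau}\right)^{-s},\qquad t>0.$$

The matrix $(1+t)^{-s}$ is PSD because $\nu$ is CND. So $\sigma f_t$ is PSD for $t>0$, and for $t=0$ by continuity. The entries of $\sigma$ lie between positive constants that depend only on $d$ and the interval. Normalizing the variances gives the required $\rho$.

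*Necessity.* We apply Proposition 1 to $X=(x,\nu)$ with $x=\alpha^\theta$ and uniform weights $w=w'$. If (a) or (b) fails, then $\gamma_n\le Ce^{-cn}$. This is (6) for the members $X^{(n)}$, whose size is $p=m^n$.

Suppose that $\nu$ is not CND. Take a real unit vector $v$ with $\sum_iv_i=0$ and $v^\top\nu v>0$. Let $I$ be the identity matrix, and put $U_*=I-\xi\xi^\top-vv^\top$. Then $\zeta U_*\in\mathcal B$ for $|\zeta|<1$. Since $\Delta$ has zero diagonal, $\Delta(\zeta U_*)$ tends to $-v^\top\nu v/m<0$ as $\zeta\uparrow1$. So (b) fails.

Suppose that $x$ is not accretive. Lemma 1 gives rational weights with $r>\bar x>0$. Repeating components in proportion to these weights makes the weights uniform. It changes neither $\bar x$ nor the nonzero eigenvalues of $\tilde x$. Let $U_*$ be the spectral sign of $\tilde x$. The first coordinate of $z(\zeta U_*)$ is $\bar x+r\zeta$. If (a) held, there would be a holomorphic function with positive real part on the unit disc that equals $(\bar x+r\zeta)^{1/\theta}$ on $(-\bar x/r,0]$. But this expression tends to $0$ or $\infty$ at the interior point $-\bar x/r$. So (a) fails. ∎

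### Proof of Theorem 2

*Mixing slices.* Let $S_0$ and $S_1$ be slices of $X^0,X^1\in\mathcal X$, and let $0\le\lambda\le1$. The array with entries $(1-\lambda)X^0_{ij}+\lambda X^1_{i'j'}$, on the product index set, belongs to $\mathcal X$. Use product weights and the matrices $T_{U_0}\otimes T_{U_1}$ of (F1). The resulting slice contains $(1-\lambda)S_0+\lambda S_1$, and its center is the same combination of the two centers. So $\Omega$ and the set of centers are convex. Concentrating the weights on single indices shows that the centers are dense in $E$.

*Part (A).* We first prove a resolvent bound. Let $\phi$ be a complex affine function with $\operatorname{Re}\phi\ge\delta>0$ on $\Omega$, and let $M=\phi(X)$ with $X\in\mathcal X$. We claim that

$$\|1/M\|_S\le1/\delta. \tag{14}$$

For $\varepsilon>0$, the definition of the Schur norm provides nonnegative unit vectors $\xi,\xi'$ and a contraction $T$ with

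$$\|1-\varepsilon M\|_S=\sum_{i,j}\xi_i\xi'_jT_{ij}(1-\varepsilon M_{ij})\le1-\varepsilon\operatorname{Re}\sum_{i,j}\xi_i\xi'_jT_{ij}M_{ij}.$$

Any limit point as $\varepsilon\to0$ satisfies $\xi^\top T\xi'=1$. Hence $T=\xi\xi'^\top+U$, with $U\xi'=0$, $\xi^\top U=0$ and $\|U\|\le1$. Approximating by positive weights and by $\|U\|<1$ shows that $\sum\xi_i\xi'_jT_{ij}X_{ij}\in\overline\Omega$. Thus $\|1-\varepsilon M\|_S\le1-\varepsilon\delta+o(\varepsilon)$. Taking powers gives $\|e^{-uM}\|_S\le e^{-u\delta}$, and integration over $u>0$ gives (14).

Choose a bounded convex domain $D\supset\overline\Omega$ with smooth boundary, such that $A$ is holomorphic with positive real part near $\overline D$. The functions

$$\phi_t(z)=\big(N(z)+d/2\big)\ln\frac{A(z)^2+t}{1+t},\qquad t\ge0,$$

are holomorphic and uniformly bounded on $\overline D$. The Cauchy–Leray formula for convex domains (Range, 1986, Chapter IV, Section 3) gives a finite complex measure $\lambda$ on $\partial D$, depending only on $D$, such that

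$$\phi_t(z)=\int_{\partial D}\phi_t(\zeta)\Big(\sum_{l=1}^q\overline{n_l(\zeta)}\,(\zeta_l-z_l)\Big)^{-q}d\lambda(\zeta),\qquad z\in D.$$

Here $n(\zeta)$ is the outward unit normal. For $z\in\Omega$, the real part of the inner sum is at least $\operatorname{dist}(\Omega,\partial D)>0$. By (14) and (D3), the collection $(\phi_t(X))_{t\ge0}$ is dominated by a matrix $P$ whose entries are bounded independently of $X$.

Take $\sigma=e^P\,\Gamma(\nu)/(\alpha^{2\nu}\Gamma(s))$. Then

$$\pi^{d/2}\sigma f_t=(1+t)^{-s}\,e^{P-\phi_t(X)}$$

is PSD, and the entries of $\sigma$ lie between fixed positive constants. This proves (A).

*Part (B).* Suppose that the conclusion is false. Since $\min_{i,j}\rho_{ij}^2\le\langle\rho^2\rangle_0$, the hypothesis of Proposition 1 then holds for every $X$, $w$ and $w'$. As in the proof of Theorem 1, (b) implies that every $N(X)$ is CND. It remains to construct the extension of $A$ when $\Omega$ has interior points.

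Choose $q$ points of $\Omega$ with linearly independent imaginary parts. A slice containing $z$ also contains $\bar z$. Mixing the slices of these points therefore gives a slice whose affine map $U\mapsto z(U)$ is onto $\mathbb C^q$, that is, an open slice. Mixing any slice with it again gives an open slice. It follows that every interior point of $\Omega$ lies in an open slice, and that every interior point of $E$ is the center of one.

On an open slice, consider the function given by (a). On $\mathcal B_0$, its derivatives vanish in the real directions that leave $z(U)$ unchanged. By holomorphy, they vanish on all of $\mathcal B$, and also in the complex directions with this property. The fibers of $z$ are convex, so the function depends only on $z(U)$. Each open slice thus carries a holomorphic function with positive real part that agrees with $A$ at the real points near its center.

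These functions agree on overlaps. Let $z\in S_0\cap S_1$, with $S_0$ and $S_1$ open slices. The open convex sets $S_\lambda=(1-\lambda)S_0+\lambda S_1$ all contain $z$. Each carries the function $A_\lambda$ of the mixed slice. For $\lambda'$ near $\lambda$, both $A_\lambda$ and $A_{\lambda'}$ equal $A$ on a real neighborhood of the center of $S_{\lambda'}$. They therefore coincide on the convex set $S_\lambda\cap S_{\lambda'}$. So $A_\lambda(z)$ is locally constant in $\lambda$, and $A_0(z)=A_1(z)$.

We obtain one holomorphic function with positive real part on the interior of $\Omega$, equal to $A$ on the interior of $E$. Hence neither hypothesis of (B) holds. ∎

### Proof of Theorem 3

Let $\ell_\tau=\ln\big((x^2+\tau)/(\beta^2+\tau)\big)$ and $W=B^{s_0}\eta^{-2s_0}e^{2M\Lambda}$. Up to the positive scalar $(\beta^2+\tau)^{s_0}$, the matrix $We^{-s\ell_\tau}$ equals

$$\Big[B^{-s_0}(B^2+\tau)^{-s_0}\Big]\ \exp\Big(s_0\Big[2\ln\frac B\eta-\ln\frac{x^2+\tau}{B^2+\tau}\Big]\Big)\ \exp\Big[2M\Lambda-(s-s_0)\ell_\tau\Big].$$

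We show that the three brackets are PSD.

For $s_0\ge1$, the function $y\mapsto y^{-s_0}(y^2+1)^{-s_0}$ is completely monotonic (Fields and Ismail, 1975; see also Moak, 1987). Since $B$ is CND with positive entries, rescaling shows that the first bracket is PSD.

By (8), the second bracket equals

$$2\int_0^\infty e^{-uB}\sum_{j\ge1}\frac{(uQ)^j}{j!}\Big(1+(-1)^j\cos(u\sqrt\tau)\Big)\frac{du}u,$$

which is PSD.

For the third bracket, (8) gives

$$(s-s_0)\ell_\tau=2(s-s_0)(x-\beta)\int_0^\infty\!\!\int_0^1e^{-u(vx+(1-v)\beta)}\cos(u\sqrt\tau)\,dv\,du.$$

The matrix $e^{-uv\eta}$ dominates $e^{-uvx}$, because their sum and difference are $2e^{-uvB}\cosh(uvQ)$ and $2e^{-uvB}\sinh(uvQ)$. By Condition 3 and (D1), $(s-s_0)\ell_\tau$ is dominated by

$$2M\int_0^1\frac{dv}{v\eta+(1-v)\beta}=2M\Lambda.$$

Thus $We^{-s\ell_\tau}$ is PSD for all $\tau\ge0$. By (2), for $t>0$, the matrix $\sigma f_t$ is a positive multiple of the matrix in Condition 4 times

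$$(1+t/\beta^2)^{-s}\,We^{-s\ell_t}\quad\text{if }x=\alpha,\qquad\qquad(1+t\beta^2)^{-s}\,We^{-s\ell_{1/t}}\quad\text{if }x=\alpha^{-1}.$$

In both cases the first factor is PSD by Condition 1. Schur's product theorem and continuity at $t=0$ complete the proof. ∎
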